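\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem*{theoremprime}{Theorem 1$^\prime$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Symmetrization and Singular Values of Log-Concave Random Matrices with Prescribed Row and Column Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A standard null model for a non-negative data matrix is a random matrix with the same row and column sums. We study matrices with independent, log-concave, non-negative integer entries, conditioned on all these sums. The sums, the log-concave laws and the set of forbidden cells are arbitrary. Two questions are addressed:
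\begin{itemize}
\item[] Can the dependence between the entries make such a matrix deviate from its mean much more than it would with independent signs?
\item[] How are its singular values related to its rows and columns?
\end{itemize}
The first answer is no, up to an absolute constant, in every norm that is invariant under sign changes of rows and columns. Consequently, the top singular values of the centered matrix and its top row and column norms have the same expected root mean square, up to a constant times the fourth root of a logarithm. For zero-one entries we determine all expected singular values from the means and variances of the entries, up to constant factors in the value and in the index and an additive square root of a logarithm.
\end{abstract}

\section{Introduction}
All matrices are real and, unless stated otherwise, of size $m\times n$. Set $N=m+n$. A \emph{line} is a row or a column, and a \emph{cell} is a position $e=(i,j)$. A set $U$ of lines \emph{spans} a cell if it contains both the row and the column of that cell. The vector of all $N$ line sums of a matrix $M$ is denoted by $\partial M$. We write
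\[
\sigma_1(M)\ge\sigma_2(M)\ge\cdots,\qquad \lambda_1(M)\ge\lambda_2(M)\ge\cdots
\]
for the singular values of $M$ and for the Euclidean norms of its lines, continuing both sequences by zeros. The operator, Frobenius and Schatten norms are $\|M\|$, $\|M\|_F$ and $\|M\|_{S_p}$, and $|M|_\infty=\max_e|M_e|$. The entrywise product is denoted by $\circ$. The letter $\eps$ stands for a matrix of independent uniform signs, independent of everything else. The letters $C,c$ denote positive absolute constants that may change from line to line; $C$ is an integer when it occurs in an index.

Kushkuley \cite{Ku} asked how far the top singular values of a tall sparse non-negative matrix are from its column norms, and what is lost when a sparse block is discarded. His random model has prescribed column sums and independent, permutation-invariant columns. His bound for the discarded columns, however, involves the row sums as well. If the row sums are also prescribed, neither the rows nor the columns remain independent. We consider this situation in the following generality.

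\begin{definition}
A sequence $w:\ints\to[0,\infty)$ is log-concave if its support is an interval and $w(t)^2\ge w(t-1)w(t+1)$ for all $t$. Choose for every cell a log-concave sequence $w_e$ that vanishes at negative integers, and choose $d\in\ints^N$. A random integer matrix $X$ with
\begin{equation}\label{law}
\Prob(X=x)\ \propto\ \one\{\partial x=d\}\prod_e w_e(x_e)
\end{equation}
is called a log-concave table. It is assumed that the right hand side is not identically zero.
\end{definition}

\noindent The class includes uniform zero-one matrices and uniform contingency tables with any feasible line sums, tables with cell bounds or structural zeros, the Fisher--Yates distribution ($w_e(t)=1/t!$), and random perfect matchings and $f$-factors of any edge-weighted bipartite graph.

Call a seminorm $\nu$ on matrices \emph{sign-invariant} if it does not change when a row or a column is multiplied by $-1$. Unitarily invariant norms and $\ell_p\to\ell_q$ norms have this property. If $\nu$ has it, then so does $M\mapsto\nu(H\circ M)$ for any fixed $H$, for instance for the indicator of a block. Our main result is

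\begin{theorem}\label{main}
Let $X$ be a log-concave table, $\nu$ a sign-invariant seminorm and $M$ a fixed matrix (for example, $M=\E X$ or $M=0$). Then
\begin{equation}\label{mainineq}
\E\,\nu(X-\E X)\ \le\ C\,\E\,\nu\big(\eps\circ(X-M)\big).
\end{equation}
Moreover, for every non-decreasing convex function $\Phi:[0,\infty)\to[0,\infty)$,
\begin{equation}\label{mainphi}
\E\,\Phi\big(\nu(X-\E X)\big)\ \le\ \E\,\Phi\big(C\,\nu(\eps\circ(X-M))\big).
\end{equation}
The constant does not depend on $m,n,d,w_e,\nu,M$ or $\Phi$.
\end{theorem}

\noindent For independent entries this is the classical symmetrization inequality. Its use is that, given $X$, the matrix on the right has independent entries, so the norm estimates of \cite{Se,BvH,LHY} apply to it. Neither assumption of the theorem can be dropped.

\begin{example}\label{cycle}
Let $m=n\ge2$, allow only the cells $(i,i)$ and $(i,i+1 \bmod n)$, and let all line sums be $1$. With uniform weights, $X$ is the identity or the cyclic shift, each with probability $1/2$. Then $|\tr(X-\E X)|=n/2$, whereas $\E|\tr(\eps\circ(X-\E X))|\le\sqrt n/2$. Thus \eqref{mainineq} fails without sign-invariance, and log-concave tables do not satisfy a Hoeffding inequality with absolute constants.
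\end{example}

\begin{example}
Let $m=n$ be even and $s_{ij}=(-1)^{i+j}$. The space $\{a:\partial(s\circ a)=0\}$ contains the all-ones matrix. For a sign matrix $s'\ne\pm s$, the equation $\partial(s'\circ a)=0$ defines a proper subspace of it, as one sees on $2\times2$ submatrices. Hence the space contains an integer matrix $a$, with entries in some interval $[h,2h]$, $h>0$, that lies in none of these subspaces. Take $w_e=\one_{\{0,a_e\}}$ and $d=\partial a/2$. Then $X-\E X=\pm s\circ a/2$ has norm at least $nh/2$, while $\E\|\eps\circ a\|\le Ch\sqrt n$. Thus \eqref{mainineq} fails without log-concavity.
\end{example}

\begin{remark}
The published operator norm bounds of optimal order that we are aware of concern uniform zero-one matrices or graphs with constant or nearly constant degrees (cf.\ \cite{FKS,CGJ,TY,Zhu,BDH}). For more general line sums, the usual method is a comparison with an independent maximum entropy model (cf.\ \cite{Ba1,Ba2,LM,Me}). It loses a factor that is at least exponential in $N$, and it has been used mainly for sums over large blocks, cut norms and empirical spectral distributions. Matrix concentration is also known for strongly Rayleigh and Lorentzian laws (cf.\ \cite{KS,Er}), but it implies concentration of linear statistics, which fails in Example~\ref{cycle}.
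\end{remark}

\noindent Theorem~\ref{main} is proved in section 2. We show there that a block spanned by $u$ lines satisfies a subgaussian estimate with a loss of $C^u$, whatever the rest of the table is, and then arrange a chaining argument that absorbs this loss. Two-sided estimates of singular values are derived in section 3, and section 4 returns to the questions of \cite{Ku}. We do not prove the reverse of \eqref{mainineq} for general norms, and we do not compute $\E X$. Some auxiliary facts come first.

\subsection{Preliminaries}
\begin{lemma}\label{sparse}
Let $F$ be a set of cells and $a$ a positive integer. Suppose that every set $U$ of lines spans at most $a|U|$ cells of $F$. If $M'$ is supported on $F$ and $|M'_e|\le|M_e|$ for all $e$, then $\nu(M')\le4a\,\nu(M)$ for every sign-invariant seminorm $\nu$.
\end{lemma}
\noindent Proof. Every non-empty set $U$ contains a line that meets at most $2a$ of the cells of $F$ spanned by $U$. Removing such lines one at a time, we assign each cell of $F$ to one of its two lines so that no line receives more than $2a$ cells. Hence $F$ splits into $4a$ sets, each with at most one cell per row or at most one cell per column.

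It is enough to prove $\nu(M')\le\nu(M)$ when $F$ has at most one cell $(i,j(i))$ in each row. Take independent uniform signs $\delta_j$ and put $t_i=\delta_{j(i)}M'_{i,j(i)}/M_{i,j(i)}$, with $t_i=0$ when this is undefined. Then $M'=\E\,\diag(t)M\diag(\delta)$. Since $|t_i|\le1$, convexity and sign-invariance finish the proof.

\begin{lemma}\label{little}
(Littlewood's inequality). Put $\Lambda(W)=\sum_i\lambda_i(W)$. Then
\[
\Lambda(W)\le4\max_{\delta_i,\delta'_j=\pm1}\ \sum_{i,j}\delta_i\delta'_jW_{ij}.
\]
\end{lemma}
\noindent Indeed, choose $\delta'$ at random and then optimize $\delta$. By Khintchine's inequality the maximum is at least half the sum of the row norms. The same holds for columns.

\medskip
The next statement combines the Bednorz--Lata{\l}a theorem with Talagrand's majorizing measure theorem. Distances between matrices are always Frobenius distances.
\begin{lemma}\label{bern}
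(see \cite{BL}, Theorem 1.1 and formula (1)). Let $T$ be a bounded set of matrices and $b=\E\sup_{W\in T}\langle W,\eps\rangle$. There are sets $A_0,A_1,\dots$ of matrices with $|A_s|\le2^{2^s}$ such that every element of $T$ can be written as $W'+W$ with
\[
\sum_e|W'_e|\le Cb,\qquad \sum_{s\ge0}2^{s/2}\dist(W,A_s)\le Cb .
\]
\end{lemma}

\begin{lemma}\label{lhy}
(cf.\ \cite{LHY}). For a fixed matrix $a$ and $2\le p<\infty$,
\[
\E\|\eps\circ a\|_{S_p}\le C\Big(\sum_i\lambda_i(a)^p\Big)^{1/p}+C\sqrt p\,N^{1/p}|a|_\infty .
\]
\end{lemma}
\noindent Proof. Theorem 1.1 of \cite{LHY}, applied to the symmetric dilation, gives $\E\|G\|_{S_p}\le C(\E\sum_i\lambda_i(G)^p)^{1/p}$ for any matrix $G$ with independent centered Gaussian entries. Let $G_e$ have variance $a_e^2$. By Jensen's inequality, $\E\|\eps\circ a\|_{S_p}\le C\,\E\|G\|_{S_p}$. By Gaussian concentration, the $L_p$ norm of the length of a line of $G$ is at most the length of the same line of $a$ plus $C\sqrt p\,|a|_\infty$.

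\medskip
We will also use two standard facts about log-concave distributions on $\ints$. They are closed under convolution, and the largest atom of such a distribution is at most $\Var^{-1/2}$ (see \cite{BMM}).

\section{Bounded Matrices with Zero Line Sums}
For an integer $h\ge0$ put $I_h=\{-h,-h+2,\dots,h\}$. For a non-negative integer matrix $K$ and $y\in\ints^N$ set
\[
\Omega_K(y)=\{z:\ z_e\in I_{K_e}\text{ for all }e,\ \ \partial z=y\},\qquad n_K(y)=|\Omega_K(y)| .
\]
Call $K$ \emph{even} if all its line sums are even. This is necessary for $\Omega_K(0)$ to be non-empty.

\begin{lemma}\label{mixture}
If $X,X'$ are independent copies of a log-concave table, then the law of $X-X'$ is a mixture of uniform distributions on non-empty sets $\Omega_K(0)$. If $X$ is a zero-one matrix, the matrices $K$ can be taken to be zero-one.
\end{lemma}
\noindent Proof. Given $X+X'=S$, the probability of $X-X'=z$ is proportional to $\one\{\partial z=0\}\prod_e g_e(z_e)$, where
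\[
g_e(t)=w_e\Big(\frac{S_e+t}2\Big)\,w_e\Big(\frac{S_e-t}2\Big),\qquad t\in S_e+2\ints .
\]
This function is even, finitely supported and log-concave along its progression. Therefore it is non-increasing in $|t|$, and so it is a non-negative combination of indicators of sets $I_h$. Expanding the product gives the mixture. In the zero-one case the conditional law is already uniform on $\Omega_K(0)$ with $K_e=\one\{S_e=1\}$.

\begin{lemma}\label{mode}
If $K$ is even, then $n_K(0)\ge1$ and $n_K(y)\le n_K(0)$ for all $y$.
\end{lemma}
\noindent Proof. View cells as edges of a bipartite graph whose vertices are the lines. The cells with odd $K_e$ form a graph with even degrees, hence an edge-disjoint union of even cycles. Alternating signs on these cycles and zeros elsewhere give an element of $\Omega_K(0)$.

For the second claim use induction on $\sum_eK_e$. The substitution $z=v+u$, $z'=v-u$ is a bijection between pairs $z,z'\in I_h$ and pairs $(u,v)$ with $u\in\ints$, $|u|\le h$, $v\in I_{h-|u|}$. Applying it in every cell, we get
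\[
n_K(y)^2=\sum_{u:\ |u_e|\le K_e,\ \partial u=0}n_{K-|u|}(y),
\]
where $|u|$ is taken entrywise. Each $K-|u|$ is even, because $\partial u=0$. The term $u=0$ equals $n_K(y)$, and the induction hypothesis applies to all other terms. Hence $n_K(y)^2-n_K(y)\le n_K(0)^2-n_K(0)$. Since $n_K(0)\ge1$ and $t^2-t$ increases strictly for $t\ge1$, the claim follows.

\subsection{A Subgaussian Estimate for a Block}
Fix an even matrix $K$. Let $Y$ have independent entries, with $Y_e$ uniform on $I_{K_e}$, and let $Z$ be uniform on $\Omega_K(0)$. Thus $Z$ is $Y$ conditioned on $\partial Y=0$.

Fix also a set $U$ of $u$ lines, and let $E$ be the set of cells with $K_e\ge1$ that are spanned by $U$. For $e\in E$ let $b_e\in\ints^U$ be the indicator vector of the two lines through $e$. Put
\[
B=\sum_{e\in E}Y_eb_e,\qquad \Gamma=I+\sum_{e\in E}K_e^2\,b_eb_e^T .
\]
A family $(f_e)_{e\in E}$ will be called \emph{admissible} if each $f_e$ is a concave function on $[-K_e,K_e]$ with $\E f_e(Y_e)=0$. Let $\omega_e$ be the difference between the largest and the smallest value of $f_e$ on $I_{K_e}$. Sums and products over $e$ in this subsection run over $E$.

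\begin{lemma}\label{anti}
For every admissible family and every $y\in\ints^U$,
\[
\E\Big[\exp\Big(\sum_ef_e(Y_e)\Big)\one\{B=y\}\Big]\le C^u(\det\Gamma)^{-1/2}\exp\Big(2\sum_e\omega_e^2\Big).
\]
\end{lemma}
\noindent Proof. Let $Y'_e$ be independent, with laws proportional to $\exp f_e$ on $I_{K_e}$. Hoeffding's lemma gives $\E\exp f_e(Y_e)\le\exp(\omega_e^2/8)$. So it is enough to prove
\begin{equation}\label{point}
\Prob\Big(\sum_eY'_eb_e=y\Big)\le C^u(\det\Gamma)^{-1/2}\exp\Big(\sum_e\omega_e^2\Big).
\end{equation}
Choose a random forest $T$ of the graph $(U,E)$, possibly empty, with probability $\pi(T)=\mathcal F^{-1}\prod_{e\in T}K_e^2$, where $\mathcal F$ is the normalizing sum. Put $x_e=\Prob(e\in T)$, so that $x_e>0$ and $\sum_ex_e\le u$. By subadditivity, the entropy of $T$ is at most $\sum_ex_e(1+\log(1/x_e))$. This entropy equals $\log\mathcal F-\sum_ex_e\log K_e^2$. Therefore
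\begin{equation}\label{entropy}
\prod_e\big(\sqrt{x_e}/K_e\big)^{x_e}\le\exp(u/2)\,\mathcal F^{-1/2}.
\end{equation}
Expansion in principal minors gives
\begin{equation}\label{det}
\det\Gamma=\sum_{T\subset E}\det\big(\langle b_e,b_{e'}\rangle\big)_{e,e'\in T}\prod_{e\in T}K_e^2\ \le\ 2^u\mathcal F .
\end{equation}
Indeed, the Gram determinant vanishes if $T$ contains a cycle, since cycles are even, and it is at most $2^{|T|}$ by Hadamard's inequality.

Let $\psi_e$ be the modulus of the characteristic function of $Y'_e$. Integrals over circles and tori are normalized. The density of $Y'_e$ with respect to $Y_e$ lies between $\exp(-\omega_e)$ and $\exp\omega_e$. In particular $\Var Y'_e\ge\exp(-\omega_e)K_e^2/3$.

Suppose that $x_e\le1/2$, and put $j=\lfloor1/(2x_e)\rfloor\ge1/(4x_e)$. By Parseval's identity, $\int\psi_e^{2j}$ is at most the largest atom of a sum of $j$ independent copies of $Y'_e$. This sum is log-concave on a progression of step $2$, so
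\[
\int\psi_e^{1/x_e}\le\int\psi_e^{2j}\le\frac2{\sqrt{j\Var Y'_e}}\le\frac{7\exp(\omega_e)\sqrt{x_e}}{K_e}.
\]

Suppose that $x_e>1/2$. The sum of independent uniform variables on $I_{K_e}$ and $I_{2K_e}$ gives mass $1/(2K_e+1)$ to each point of $I_{K_e}$. We may therefore replace $Y'_e$ by this sum in \eqref{point}, at the cost of a factor $2\exp\omega_e\le(4\exp(2\omega_e))^{x_e}$. For the new variable, the Cauchy--Schwarz inequality and Parseval's identity give
\[
\int\psi_e^{1/x_e}\le\int\psi_e\le\frac1{K_e}\le\frac{\sqrt{2x_e}}{K_e}.
\]

If $\theta$ is uniform on the torus $(\mathbb R/2\pi\ints)^U$ and $T$ is a forest, then the angles $\langle\theta,b_e\rangle$, $e\in T$, are independent and uniform, as is seen by removing leaves. Hence, by H\"older's inequality,
\[
\int\prod_e\psi_e(\langle\theta,b_e\rangle)\,d\theta
=\int\prod_T\Big(\prod_{e\in T}\psi_e(\langle\theta,b_e\rangle)^{1/x_e}\Big)^{\pi(T)}d\theta
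\le\prod_e\Big(\int\psi_e^{1/x_e}\Big)^{x_e}.
\]
By Fourier inversion, and including the cost of the replacements, the probability in \eqref{point} is at most $\prod_e(7\exp(2\omega_e)\sqrt{x_e}/K_e)^{x_e}$. It remains to use $2x_e\omega_e\le x_e+\omega_e^2$, \eqref{entropy} and \eqref{det}.

\medskip
We can now impose all $N$ constraints while paying only for those in $U$.

\begin{lemma}\label{local}
For every admissible family,
\[
\E\exp\Big(\sum_ef_e(Z_e)\Big)\le\exp\Big(Cu+4\sum_e\omega_e^2\Big).
\]
\end{lemma}
\noindent Proof. For $\varphi\in\mathbb R^U$ the functions $f_e(t)+\langle\varphi,b_e\rangle t$ are admissible. The squares of their oscillations sum to at most $2\sum_e\omega_e^2+8\varphi^T\Gamma\varphi$. On the event $B=y$ the added terms sum to $\langle\varphi,y\rangle$. Apply Lemma~\ref{anti} with $\varphi=\Gamma^{-1}y/32$ and write $q(y)=y^T\Gamma^{-1}y/64$. We obtain
\begin{equation}\label{gauss}
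\E\Big[\exp\Big(\sum_ef_e(Y_e)\Big)\one\{B=y\}\Big]\le C^u\exp\Big(4\sum_e\omega_e^2\Big)\frac{\exp(-q(y))}{\sqrt{\det\Gamma}} .
\end{equation}
If a centered random vector $\eta$ has covariance at most $\Gamma$, then $\E q(y-\eta)\le q(y)+u$. By Jensen's inequality,
\begin{equation}\label{smooth}
\exp(-q(y))\le\exp(u)\,\E\exp(-q(y-\eta)).
\end{equation}
Taking $\eta$ uniform on $[-1/2,1/2]^U$ and summing over $y$, we get
\[
\sum_{y\in\ints^U}\exp(-q(y))\le\exp(u)\int_{\mathbb R^U}\exp(-q(y))\,dy\le C^u\sqrt{\det\Gamma}.
\]
Let $G\in\ints^U$ be independent of $Y$, with law proportional to $\exp(-q)$. Taking $\eta=B$ in \eqref{smooth}, we see that the fraction in \eqref{gauss} is at most $C^u\,\Prob(B+G=y)$.

Regard $\ints^U$ as a coordinate sublattice of $\ints^N$. Then $\partial Y=B+B'$, where $B'$ depends only on the cells outside $E$. Condition on $B'$ and use the last estimate with $y=-B'$; both sides vanish if $B'\notin\ints^U$. This gives
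\[
\E\Big[\exp\Big(\sum_ef_e(Y_e)\Big)\one\{\partial Y=0\}\Big]\le C^u\exp\Big(4\sum_e\omega_e^2\Big)\Prob(\partial Y=-G).
\]
By Lemma~\ref{mode}, $\Prob(\partial Y=-G)\le\Prob(\partial Y=0)$. Divide by the latter probability.

\begin{remark}
The squaring recursion in Lemma~\ref{mode} extends the one used for Eulerian orientations by Csikv\'ari and Imolay \cite{CI}. Without the functions $f_e$, and for zero-one $K$, Lemma~\ref{anti} is close to the spanning tree bound of Isaev, McKay and Zhang (\cite{IMZ}, Theorem 2.6). The use of H\"older's inequality on the Fourier side follows Ball's approach to sections of the cube \cite{Ball}.
\end{remark}

\subsection{Chaining along Blocks}
\begin{lemma}\label{chain}
Let $\xi$ be a random matrix with $|\xi|_\infty\le1$. Suppose that
\begin{equation}\label{hyp}
\E\exp\langle W,\xi\rangle\le\exp\big(C_0|U|+C_0\|W\|_F^2\big)
\end{equation}
whenever a set $U$ of lines spans the support of $W$. Then $\E\,\nu(\xi)\le C(1+C_0)\,\E\,\nu(\eps)$ for every sign-invariant seminorm $\nu$.
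\end{lemma}
\noindent Proof. Write $\nu(M)=\sup_{W\in T}\langle W,M\rangle$, where $T=\{W:\langle W,\cdot\rangle\le\nu\}$, and put $b=\E\,\nu(\eps)$. The set $T$ is bounded and invariant under sign changes of lines. By Lemma~\ref{little}, every $W\in T$ satisfies $\Lambda(W)=\Lambda(W\circ\eps)\le4\nu(\eps)$, and so $\Lambda(W)\le4b$.

Decompose each element of $T$ as $W'+W$ by Lemma~\ref{bern}. The first part contributes at most $Cb$ to $\nu(\xi)$. Let $T_2$ be the set of the second parts. Since $\Lambda(W')\le2\sum_e|W'_e|$, we have $\Lambda\le Cb$ on $T_2$.

Let $\mathcal B_s$ be the closed set of matrices whose support is spanned by at most $2^s$ lines; note that $\mathcal B_0=\{0\}$. Keeping only the cells spanned by the $2^s$ longest lines of $W$ gives
\[
\dist(W,\mathcal B_s)\le\Big(\sum_{i>2^s}\lambda_i(W)^2\Big)^{1/2}\le\sum_{t\ge s}2^{t/2}\lambda_{2^t}(W).
\]
Consequently,
\[
\sum_{s\ge0}2^{s/2}\dist(W,\mathcal B_s)\le C\sum_{t\ge0}2^t\lambda_{2^t}(W)\le C\Lambda(W).
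\]
For every $a\in A_s$ fix a nearest point $a^*\in\mathcal B_s$. For $W\in T_2$ let $W_s=a^*$, where $a\in A_s$ is nearest to $W$. Then $\|W-W_s\|_F\le2\dist(W,A_s)+\dist(W,\mathcal B_s)$. It follows that
\begin{equation}\label{links}
W_0=0,\qquad W_s\to W,\qquad \sum_{s\ge1}2^{s/2}\|W_s-W_{s-1}\|_F\le Cb .
\end{equation}
As $W$ runs over $T_2$, the difference $V=W_s-W_{s-1}$ takes at most $2^{2^{s+1}}$ values, and its support is spanned by at most $2^{s+1}$ lines. For $V\ne0$, apply \eqref{hyp} to $2^{s/2}V/\|V\|_F$. Markov's inequality gives
\[
\Prob\big(\langle V,\xi\rangle>t\,2^{s/2}\|V\|_F\big)\le\exp\big((3C_0-t)2^s\big).
\]
Take $t=3C_0+2+h$ with $h\ge1$ and sum over $V$ and $s$. By \eqref{links}, $\sup_{W\in T_2}\langle W,\xi\rangle\le Ctb$ outside an event of probability at most $C\exp(-h)$. Integration in $h$ completes the proof.

\subsection{Proof of Theorem~\ref{main}}
\paragraph{Fixed bounds on the entries.} Let $K$ be even and let $Z$ be uniform on $\Omega_K(0)$. We claim that
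\begin{equation}\label{Zineq}
\E\,\nu(Z)\le C\,\E\,\nu(\eps\circ Z).
\end{equation}
Some entries of $Z$ may be much smaller than their bounds, and these are treated separately. Put
\[
F=\{e:\ \E|Z_e|<K_e/4\}.
\]
Let $F_U$ be the part of $F$ spanned by a set $U$ of lines. Apply Lemma~\ref{local} with
\[
f_e(t)=\frac{\E|Y_e|-|t|}{32K_e}\quad(e\in F_U)
\]
and $f_e=0$ elsewhere. Here $\omega_e\le1/32$. Since $\E|Y_e|\ge K_e/2$, we have $\E f_e(Z_e)\ge1/128$ on $F_U$. Jensen's inequality yields $|F_U|/128\le C|U|+|F_U|/256$, that is, $|F_U|\le C|U|$. By Lemma~\ref{sparse},
\[
\nu(\one_F\circ Z)\le C\,\nu(\eps\circ Z)\qquad\text{for all values of }Z\text{ and }\eps .
\]
The rest of $Z$ equals $a\circ\xi$, where $a=\one_{F^c}\circ K$ and $\xi_e=Z_e/K_e$ (with $\xi_e=0$ if $K_e=0$). Lemma~\ref{local} with $f_e(t)=W_et/K_e$ shows that $\xi$ satisfies \eqref{hyp} with an absolute constant. Apply Lemma~\ref{chain} to the seminorm $\nu(a\circ\cdot)$. Since $a_e\le4\E|Z_e|$, the contraction principle and Jensen's inequality give
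\[
\E\,\nu(a\circ\xi)\le C\,\E\,\nu(\eps\circ a)\le C\,\E\,\nu(\eps\circ\E|Z|)\le C\,\E\,\nu(\eps\circ|Z|)=C\,\E\,\nu(\eps\circ Z).
\]
This proves \eqref{Zineq}.

\paragraph{Log-concave tables.} By Lemma~\ref{mixture}, \eqref{Zineq} also holds for $Z=X-X'$, where $X'$ is an independent copy of $X$. Therefore
\[
\E\,\nu(X-\E X)\le\E\,\nu(X-X')\le C\,\E\,\nu(\eps\circ(X-X'))\le2C\,\E\,\nu(\eps\circ(X-M)),
\]
which is \eqref{mainineq}.

\paragraph{Convex functions.} Put $\alpha=\nu(X-\E X)$ and $\beta=\nu(\eps\circ(X-M))$. A block-diagonal matrix made of $h$ independent copies of $X$ is a log-concave table, and the maximum of $\nu$ over the diagonal blocks is a sign-invariant seminorm. Thus \eqref{mainineq} gives $\E\max_{i\le h}\alpha_i\le C\,\E\max_{i\le h}\beta_i$ for independent copies and every $h\ge1$.

Let $\alpha^*,\beta^*$ be the non-increasing rearrangements of $\alpha,\beta$ on $(0,1)$. The quantity
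\[
\E\max_{i\le h}\alpha_i=\int_0^1h(1-t)^{h-1}\alpha^*(t)\,dt
\]
lies between $\frac h3\int_0^{1/h}\alpha^*$ and $2h\int_0^{1/h}\alpha^*$, and similarly for $\beta$. Hence $\int_0^t\alpha^*\le C\int_0^t\beta^*$ for $t=1/h$. After doubling $C$, this holds for all $0<t\le1$. The Hardy--Littlewood--P\'olya majorization inequality now gives \eqref{mainphi}.

\section{Singular Values of Log-Concave Tables}
For $1\le k\le N$ put $L_k=1+\log(N/k)$, and consider the root mean squares
\[
s_k(M)=\Big(\frac1k\sum_{i\le k}\sigma_i(M)^2\Big)^{1/2},\qquad
\ell_k(M)=\Big(\frac1k\sum_{i\le k}\lambda_i(M)^2\Big)^{1/2}.
\]
Schur's majorization theorem, applied to $MM^T$ and $M^TM$, gives $\ell_k(M)\le\sqrt2\,s_k(M)$ for every matrix. For a centered log-concave table this inequality can almost be reversed.

\begin{theorem}\label{schur}
Let $X$ be a log-concave table, $H$ a fixed matrix and $V=H\circ(X-\E X)$. For $1\le k\le N$,
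\[
\frac{\E\,\ell_k(V)}{\sqrt2}\ \le\ \E\,s_k(V)\ \le\ C\min\Big\{L_k^{1/4}\,\E\,\ell_k(V),\ \ \E\,\ell_k(V)+L_k^{1/2}\,\E|V|_\infty\Big\}.
\]
\end{theorem}
\noindent Proof. Since $s_k$ is a unitarily invariant norm, Theorem~\ref{main} reduces the upper bounds to the corresponding bounds for $\eps\circ a$ with $a$ fixed. Write $\ell=\ell_k(a)$. The cells in the $k$ longest lines of $a$ form a matrix of Frobenius norm at most $\sqrt k\,\ell$, which contributes at most $\ell$ to $s_k$. After these cells are set to zero, all lines have norm at most $\ell$.

Take $p=2L_k$. Then $s_k\le k^{-1/p}\|\cdot\|_{S_p}$ and $(N/k)^{1/p}\le2$. By Lemma~\ref{lhy}, the remaining matrix contributes at most $C(\ell+L_k^{1/2}|a|_\infty)$, which gives the second bound. For the first bound, apply this estimate only to the entries of modulus at most $\ell L_k^{-1/4}$ (cf.\ \cite{BvH}). The larger entries have absolute line sums at most $\ell L_k^{1/4}$, and by the Schur test they form a matrix of norm at most $\ell L_k^{1/4}$.

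\begin{example}\label{blocks}
(cf.\ \cite{Se}). Let $h$ be even, and let $X$ be block-diagonal with $2^{h^2}$ independent blocks, each uniform among the $h\times h$ zero-one matrices with line sums $h/2$. Every line of $X-\E X$ has norm $\sqrt h/2$, and $L_1$ is of order $h^2$. With probability at least $1/2$, some block is a direct sum of two all-ones matrices, and then $\|X-\E X\|\ge h/2$. So neither exponent of $L_k$ in Theorem~\ref{schur} can be lowered.
\end{example}

\subsection{Individual Singular Values of Zero-One Tables}
In this subsection $X$ is a log-concave table with entries in $\{0,1\}$. The weights, the forbidden cells and the line sums remain arbitrary. Put $v_e=\Var X_e$. For a submatrix $D$ of $X$ in a fixed position, let $v(D)$ be the largest sum of the $v_e$ along a line of $D$, with $v(D)=0$ if $D$ is empty. Define
\[
\tau_k=\min\big\{\sqrt{v(D)}:\ D\text{ is obtained from }X\text{ by deleting fewer than }k\text{ lines}\big\}.
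\]
These numbers depend only on $\E X$.

\begin{theorem}\label{individual}
For a zero-one log-concave table $X$, a fixed matrix $M$ and $1\le k\le N$,
\begin{align}
\E\,\sigma_{3k-2}(X-M)&\le\sigma_k(\E X-M)+C\big(\tau_k+\sqrt{L_k}\big),\label{up}\\
\tau_{Ck}&\le C\,\E\,\sigma_k(X-M)+2,\label{low1}\\
\sigma_{Ck}(\E X-M)&\le C\big(\E\,\sigma_k(X-M)+\sqrt{L_k}\big).\label{low2}
\end{align}
\end{theorem}
\noindent In particular, $\E\sigma_k(X)$ is comparable to $\sigma_k(\E X)+\tau_k$, and $\E\sigma_k(X-\E X)$ is comparable to $\tau_k$, up to a constant factor in the index and an additive $C\sqrt{L_k}$. Example~\ref{blocks} shows that the additive term is needed in \eqref{up}.

The proof uses two lemmas. From now on $Z=X-X'$, where $X'$ is an independent copy of $X$.

\begin{lemma}\label{line}
Fix a line and numbers $a_e\in[0,1]$ on its cells. Put $Q=\sum_ea_eZ_e^2$ and $v=\sum_ea_ev_e$. Then $\E Q=2v$ and $\E\exp(Q/4)\le\exp(2v)$. Consequently,
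\[
\E Q^2\le C(v+v^2),\qquad (\E Q^q)^{1/q}\le C(v+q)\quad(q\ge1).
\]
\end{lemma}
\noindent Proof. We first show that, for any numbers $W_e$ on the given line,
\begin{equation}\label{oneline}
\E\exp\Big(\sum_eW_eZ_e\Big)\le\E\exp\Big(\sum_eW_e^2Z_e^2\Big).
\end{equation}
By Lemma~\ref{mixture} we may assume that $Z$ is uniform on $\Omega_K(0)$ with $K$ zero-one. We use the classical decomposition into trails (cf.\ \cite{IMZ}, section 5). In every other line, pair the positive cells with the negative cells uniformly at random. The number of choices depends only on $K$. Hence, given the unordered pairs, $Z$ is uniform among those elements of $\Omega_K(0)$ in which paired cells have opposite signs.

The pairs link the cells into closed chains that avoid the given line and open chains that meet it exactly in their two end cells. The signs alternate along each chain. An open chain has an even number of cells, because the graph is bipartite, so its ends have opposite signs. Thus the constraint on the given line holds automatically, and the signs of different chains are independent and uniform. A chain with ends $e,e'$ contributes the factor $\cosh(W_e-W_{e'})\le\exp(W_e^2+W_{e'}^2)$. This proves \eqref{oneline}.

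Let $t_e\in\{0,1\}$ be a most likely value of $X_e$. Put $S=\sum_ea_e|X_e-t_e|$, and define $S'$ in the same way from $X'$. Then $\E S\le2v$, $Q\le S+S'$ and $S-S'=\sum_e(1-2t_e)a_eZ_e$. By \eqref{oneline} and Jensen's inequality,
\begin{align*}
\exp(-\E S/4)\,\E\exp(S/4)&\le\E\exp((S-S')/4)\le\E\exp(Q/16)\\
&\le\big(\E\exp(S/16)\big)^2\le\big(\E\exp(S/4)\big)^{1/2}.
\end{align*}
Hence $\E\exp(S/4)\le\exp v$, and $\E\exp(Q/4)\le\exp(2v)$. It follows that $\Prob(Q>8v+t)\le\exp(-t/4)$, which gives the bound on the $q$-th moment and, for $v\ge1$, the bound on $\E Q^2$. For $v\le1$ use $1+\E Q^2/32\le\exp(2v)$.

\begin{lemma}\label{block}
For every submatrix $D$ of $X$ in a fixed position and $1\le k\le N$,
\[
\E\,\sigma_k(D-\E D)\le C\big(\sqrt{v(D)}+\sqrt{L_k}\big).
\]
\end{lemma}
\noindent Proof. Let $Z_D$ be the corresponding submatrix of $Z$, and take $p=2L_k$. By Jensen's inequality, \eqref{Zineq}, Lemma~\ref{lhy} and Lemma~\ref{line},
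\[
\E\|D-\E D\|_{S_p}\le C\,\E\|\eps\circ Z_D\|_{S_p}\le CN^{1/p}\big(\sqrt{v(D)}+\sqrt p\big).
\]
It remains to use $\sigma_k\le k^{-1/p}\|\cdot\|_{S_p}$.

\medskip\noindent Proof of Theorem~\ref{individual}. Setting fewer than $k$ lines to zero is a perturbation of rank less than $k$. So Lemma~\ref{block} gives
\begin{equation}\label{centered}
\E\,\sigma_{2k-1}(X-\E X)\le C\big(\tau_k+\sqrt{L_k}\big),
\end{equation}
and \eqref{up} follows from Weyl's inequality $\sigma_{i+j-1}(M_1+M_2)\le\sigma_i(M_1)+\sigma_j(M_2)$.

To prove \eqref{low1}, let $j=C_1k$, where the integer $C_1$ is chosen below, and put $t=\tau_{2j}/2$. We may assume $t\ge1$. For crossing lines $i,l$ write $v_{il}$ for the variance of their common entry. Brouwer's theorem provides $x\in[0,1]^N$ with
\[
x_i=\frac{t^2}{\max\{t^2,\ \sum_lv_{il}x_l\}}\qquad\text{for every line }i .
\]
Thus $x_i\sum_lv_{il}x_l\le t^2$, with equality whenever $x_i<1$. Deleting the lines with $x_i<1$ leaves a submatrix $D$ with $v(D)\le t^2<\tau_{2j}^2$. Hence there are at least $2j$ such lines. After transposing if necessary, we can choose $j$ rows among them.

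Let $V$ be the $j\times n$ matrix with entries $\sqrt{x_ix_l}\,Z_{il}$ in these rows. Apply Lemma~\ref{line} to the lines of $V$. The parameter $v$ equals $t^2$ for each row, is at most $t^2$ for each column, and sums to $jt^2$ over the columns. Therefore
\[
\E\|V\|_F^2=2jt^2,\qquad \E\|V\|_F^4\le Cj^2t^4,\qquad \E\sum_i\lambda_i(V)^4\le Cjt^4 .
\]
The first two relations and H\"older's inequality give $\E\|V\|_F\ge c\sqrt j\,t$. Expanding the trace shows that $\E\|\eps\circ a\|_{S_4}^4\le\sum_i\lambda_i(a)^4$ for fixed $a$. So \eqref{Zineq} and the third relation give $\E\|V\|_{S_4}\le Cj^{1/4}t$. Since $V$ has rank at most $j$,
\[
\|V\|_F\le(2k)^{1/4}\|V\|_{S_4}+\sqrt j\,\sigma_{2k}(V).
\]
Taking expectations, we find that $\E\sigma_{2k}(V)\ge ct$ if $C_1$ is a large enough absolute constant. Finally,
\[
\sigma_{2k}(V)\le\sigma_{2k}(Z)\le\sigma_k(X-M)+\sigma_k(X'-M),
\]
which proves \eqref{low1} with the index $2j$.

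By Weyl's inequality, $\sigma_{k+4j}(\E X-M)\le\E\sigma_k(X-M)+\E\sigma_{4j-1}(X-\E X)$. The last term vanishes if $2j>N$. Otherwise it is at most $C(\tau_{2j}+\sqrt{L_k})$ by \eqref{centered}. Together with \eqref{low1}, this gives \eqref{low2}.

\subsection{Real Entries}
Since the constants do not depend on the weights, the mesh of the lattice can be sent to zero. The following version covers, for example, the uniform distribution on a transportation polytope with positive line sums.

\begin{theoremprime}
Let $X$ have a density on the affine space $\{\partial x=d\}$ that is proportional to $\prod_ew_e(x_e)$, where the $w_e$ are bounded log-concave functions on $\mathbb R$ vanishing on $(-\infty,0)$. Then the conclusions of Theorems~\ref{main} and~\ref{schur} hold for $X$.
\end{theoremprime}
\noindent Proof. Fix a point $x^0$ of the affine space and restrict the density to $x^0+h\ints^{m\times n}$. For small $h>0$ this defines a random matrix which, after a translation and division by $h$, is a log-concave table. It therefore satisfies both theorems. The integer matrices with zero line sums form a lattice of full rank in $\ker\partial$. The density is bounded, has bounded support and is continuous outside the boundary of a convex set. Hence the Riemann sums converge as $h\to0$, and the inequalities pass to the limit.

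\section{Tall Sparse Zero-One Matrices}
We finish with the two questions of \cite{Ku}. The effect of discarding a block is bounded by Weyl's inequality and Lemma~\ref{block} with $k=1$.

\begin{corollary}
Let $X$ be a zero-one log-concave table, and let $X_0$ be obtained from it by zeroing out a block $D$ in a fixed position. Then
\[
\E\max_i|\sigma_i(X)-\sigma_i(X_0)|\le\|\E D\|+C\big(\sqrt{v(D)}+\sqrt{\log N}\big).
\]
If $D$ is replaced by $\E D$ instead of zero, the term $\|\E D\|$ can be omitted.
\end{corollary}

\noindent Only the variances inside the block enter this bound, however large the prescribed sums of the lines through it are.

Now let $u_1,\dots,u_n$ be the columns of a zero-one matrix, in decreasing order of their norms, and put $u_j=0$ for $j>n$. If every row has at most $r$ ones, the Schur test gives $\sigma_k\le\sqrt r\,\|u_k\|$, and direct sums of equal all-ones blocks attain this bound. For a random matrix with the same line sums, the factor $\sqrt r$ turns into an additive term.

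\begin{corollary}
Let $X$ be uniform among the zero-one matrices with given row and column sums, and let all row sums be at most $r$, where $r\ge1$. For $2r\le k\le n$,
\[
\E\,\sigma_{6k}(X)\le C\big(\|u_k\|+\sqrt r+\sqrt{L_k}\big),\qquad
\|u_{Ck}\|\le C\big(\E\,\sigma_k(X)+\sqrt r\big).
\]
\end{corollary}
\noindent Proof. Put $p_{ij}=\E X_{ij}$. For $j<l$, condition on all columns other than $j$ and $l$. The rows that have exactly one $1$ in these two columns are divided between them uniformly, and column $j$ receives at least half. Hence $p_{ij}\ge p_{il}$, and so $p_{ij}\le r/j$.

Deleting the first $k-1$ columns gives $\tau_k^2\le\max\{\|u_k\|^2,r\}$. The remaining part of $\E X$ has squared Frobenius norm at most $\sum_irp_{ik}=r\|u_k\|^2$. Therefore $\sigma_{2k}(\E X)\le\sqrt{r/k}\,\|u_k\|\le\|u_k\|$. The first inequality is trivial if $2k>N$, and otherwise it follows from \eqref{up} with $M=0$ and $2k$ in place of $k$.

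Next, let $h\ge2r$ with $2h\le n$, and delete any set of fewer than $h$ lines. Some column $j$ with $h\le j<2h$ survives. In this column $p_{ij}\le r/h\le1/2$, so the deleted rows carry a total mean of at most $r$, and $\Var X_{ij}\ge p_{ij}/2$. Hence $2\tau_h^2\ge\|u_{2h}\|^2-r$, which also holds trivially if $2h>n$. Taking $h=Ck$ and using \eqref{low1}, we obtain the second inequality.

\end{document}
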